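# Spanning trees with two-hop restrictions: a 4-approximation and a lower bound of 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a metric $d$ on a vertex set $V$, and a bound $u_{vw}\in\{1,2,\infty\}$ for each pair of vertices. We seek a cheapest spanning tree in which every pair $v,w$ is at most $u_{vw}$ edges apart. Hassin and Levin approximated this problem within a factor of $16\alpha+1$, where $\alpha$ is an approximation ratio for metric facility location with penalties. We give a deterministic, strongly polynomial 4-approximation algorithm. We also prove that, unless $P=NP$, no polynomial algorithm has ratio $3-\epsilon$ for a fixed $\epsilon>0$. The lower bound holds even when the restricted pairs form a tree and $d$ is a tree metric.

**Keywords:** Spanning tree, Hop restriction, Facility location, Approximation algorithm, Hardness of approximation.

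## 1 Introduction

Consider a set $V$ of $n$ vertices, symmetric requirements $u_{vw}$, and non-negative symmetric costs $d(v,w)$ that obey the triangle inequality. Call a spanning tree $T=(V,E_T)$ of the complete graph on $V$ *feasible* if it joins every pair $v,w$ by a path of at most $u_{vw}$ edges. The METRIC MINIMUM SPANNING TREE WITH HOP RESTRICTIONS PROBLEM (RHMST) asks for a feasible tree of least total cost $d(T)$. Throughout the paper $u_{vw}\in\{1,2,\infty\}$. The *requirement graph* is $G=(V,E_1\cup E_2)$, where $E_i$ is the set of pairs with $u_{vw}=i$.

Hassin and Levin [5] solved the problem exactly when $G$ is 2-connected. For general $G$ they obtained a $(16\alpha+1)$-approximation from any $\alpha$-approximation for the METRIC UNCAPACITATED FACILITY LOCATION WITH PENALTIES PROBLEM. They used $\alpha=2$, which gives 33. The later ratio $\alpha=1.488$ of Byrka and Lewandowski [1] gives about 24.8, and even $\alpha=1$ would give only 17. We are not aware of any other improvement.

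The lower bound stated in [5] is 1.463. It comes from the result of Guha and Khuller [3] on the METRIC UNCAPACITATED FACILITY LOCATION PROBLEM. For that problem the bound is now known to be tight (see Hajiaghayi, Mahdian and Mirrokni [4], who build on work of OpenAI and of Byrka et al.).

We use several earlier ideas. From [5] we take the exact algorithm for a block of $G$, and the view of a block as a weighted client whose penalty is its own optimum. Our facility location routine modifies the greedy algorithm of Jain, Mahdian, Markakis, Saberi and Vazirani [6]. In its analysis we follow [1] in treating a client that reaches its penalty as a fraction of a client. The set systems in our lower bound are a variant of those of Lund and Yannakakis [7] and of Feige, Halldórsson, Kortsarz and Srinivasan [2].

We show that the approximation threshold of the RHMST with $u_{vw}\in\{1,2,\infty\}$ lies between 3 and 4, assuming $P\ne NP$. Section 3 treats the problem that arises at one cut-vertex, where each facility must be supplied by a client, and no client may supply two. Section 4 applies this routine bottom-up, with facilities taken from any depth of $G$, and obtains a 4-approximation for every $G$ (Theorem 4.4). Section 5 proves the lower bound (Theorem 5.6). The gap between 3 and 4 remains open.

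## 2 Preliminaries

We write $G(X)$ and $T(X)$ for the subgraphs induced by $X\subseteq V$, and $a^+=\max\{a,0\}$.

A *block* is the vertex set of a maximal 2-connected subgraph of $G$, or of a cut edge. A block $B$ is *free* if $G(B)$ has no edge of $E_1$. Let $p(B)$ be the optimal cost of the instance induced by $B$, with $p(B)=\infty$ if that instance is infeasible. Every star on a free block is feasible for it.

We need two results of Hassin and Levin.

**Theorem 2.1** ([5, Theorem 4.10]) *For a block $B$, one can find an optimal tree for $G(B)$, or decide that $p(B)=\infty$, in strongly polynomial time.*

**Lemma 2.2** ([5, Lemma 2.5]) *If $T$ is feasible and $B$ is a block, then either $T(B)$ is connected, or $T(B\cup\{v\})$ is a star centered at some $v\notin B$.*

In the first case we call $B$ *internal*, and then $p(B)\le d(T(B))$. In the second case $B$ is *external with center $v$*. An external block contains no edge of $T$, so it is free. In particular, the instance is infeasible if $p(B)=\infty$ for some $B$. From now on all the values $p(B)$ are assumed finite.

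**Observation 2.3** *Let $a,b$ be distinct vertices of a free block $B$, and let $v\in V$. Then*
$$p(B)\le d(a,v)+d(b,v)+2\sum_{u\in B\setminus\{a,b\}}d(u,v).$$

**Proof:** Let $c\in B$ be nearest to $v$. The star on $B$ centered at $c$ costs at most $\sum_{u\in B}d(u,v)+(|B|-2)d(c,v)$. ∎

Choose a root in each connected component of $G$. The vertex of a block $B$ that is closest in $G$ to the root is $top(B)$, and $Y(B)=B\setminus\{top(B)\}$. We call $B$ a *child block* of $top(B)$. Every non-root vertex $x$ lies in $Y(B)$ for exactly one block, denoted $B(x)$. For a set $S$ of blocks, $Y(S)=\bigcup_{B\in S}Y(B)$.

The set $V_x$ of *descendants* of $x$ consists of $x$ and the sets $V_y$, where $y\in Y(B)$ and $B$ is a child block of $x$. The set $O_x\subseteq V_x$ is defined by the same recursion, using only free child blocks.

## 3 The facility location problem at a cut-vertex

The HOSTED FACILITY LOCATION PROBLEM has a set $J$ of clients. Client $j$ has a non-empty set $Y_j\subseteq V$, a finite penalty $p_j\ge0$, and a set $O_j\subseteq V$ with opening costs $f_j(c)\ge0$, $c\in O_j$. Let
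$$w_j=|Y_j|,\qquad C_j(c)=\sum_{y\in Y_j}d(y,c),\qquad C_j(F)=\min_{c\in F}C_j(c),$$
where $C_j(\emptyset)=\infty$. A solution declares some clients to be *hosts*. A host $j$ opens exactly one facility $c\in O_j$ and pays $f_j(c)$. Every other client pays $\min\{p_j,C_j(F)\}$, where $F$ is the set of open facilities.

A host cannot move to a facility that opens later. To compensate for this, Algorithm HOST (Figure 1) lets $j$ open $c$ only when the bids also cover the *reserve*
$$\rho_j(c)=C_j(c)-C_j(V)\ge 0 .$$
Let $J_0$ be the current set of non-hosts. At time $t$ the *bid* of $j\in J_0$ is $b_j=\min\{w_jt,\;p_j,\;C_j(F)\}$. The algorithm maintains
$$b_i+\sum_{j\in J_0\setminus\{i\}}\bigl(b_j-C_j(c)\bigr)^+\le f_i(c)+\rho_i(c)\qquad\text{for all } i\in J_0,\ c\in O_i. \tag{1}$$

```
HOST
  input
  An instance of hosted facility location.
  returns
  A set of hosts and their facilities.
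  begin
  F := ∅.  J_0 := J.  t_max := max_j p_j/w_j.
  Increase t continuously from 0 to t_max.
      whenever (1) holds with equality for some i and c
          Make i a host that opens c.
          J_0 := J_0 \ {i}.  F := F ∪ {c}.  Update the bids.
  end HOST
```
Figure 1: Algorithm HOST

Inequality (1) holds throughout. Its left side is initially zero, is continuous between openings, and does not increase at an opening. There are at most $|J|$ openings. Between them each left side is piecewise linear in $t$ with at most $|J|$ breakpoints, so the algorithm is strongly polynomial.

Let $t_j$ be the first time at which $j$ is a host or $w_jt\ge C_j(F)$. If there is no such time, let $t_j=t_{\max}$. Put $\alpha_j=\min\{w_jt_j,p_j\}$. Let $\rho_j=\rho_j(c)$ if $j$ eventually opens $c$, and let $\rho_j=0$ if $j$ never becomes a host. The *share* of $j$ is $\gamma_j=\alpha_j-\rho_j$.

**Lemma 3.1** *The solution returned by Algorithm HOST costs $\sum_j\gamma_j$, and $\gamma_j\le p_j$ for every $j$.*

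**Proof:** The bid of $j$ rises from 0 to $\alpha_j$ until time $t_j$, and afterwards it changes only at openings. When $i$ opens $c$, the sum of the bids in $J_0$ drops by the left side of (1), which equals $f_i(c)+\rho_i$. The final bid of a non-host is its payment. Hence $\sum_j\alpha_j$ equals the cost plus $\sum_j\rho_j$. Also $\gamma_j\le\alpha_j\le p_j$. ∎

The next lemma compares the shares of a set of clients with the cost of serving them from a vertex $v$. This vertex need not be available as a facility.

**Lemma 3.2** *Let $\emptyset\ne S\subseteq J$, $v\in V$, $g\in\mathbb R$, and $D_j=C_j(v)$. Suppose that for each $i\in S$ there is a probability distribution on $c\in O_i$ such that, with $\delta_i=\mathbb E\,d(c,v)$,*
$$\mathbb E\,[f_i(c)+\rho_i(c)]\le g+2D_i+w_i\delta_i. \tag{2}$$
*Then $\sum_{j\in S}\gamma_j\le g+\sum_{j\in S}(2D_j+w_j\delta_j)$.*

**Proof:** All indices range over $S$. Put $e_j=D_j/w_j$ and $z_j=\alpha_j/t_j$, with $z_j=0$ if $t_j=0$. Then $0\le z_j\le w_j$, and
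$$\min\{w_js,\,p_j\}\ge z_js\qquad\text{for }0\le s\le t_j. \tag{3}$$
Let $Z=\sum_jz_j$ and $Z_j=Z-z_j$. If $Z=0$, then no share is positive, and the lemma follows because the left side of (2) is non-negative. So let $Z>0$.

Fix $k$, and consider the state at time $t_k$, before any opening at that time. Let $S_k=S\cap J_0$. Every $j$ with $t_j\ge t_k$, including $k$, belongs to $S_k$ and has $C_j(F)\ge w_jt_k$. Therefore, for every $c\in F$ and every $j$,
$$t_k\le C_k(c)/w_k\le e_k+d(v,c)\le e_k+e_j+C_j(c)/w_j. \tag{4}$$
Define $\beta_{jk}=z_jt_k$ if $t_j\ge t_k$, and $\beta_{jk}=z_j(t_k-e_j-e_k)$ otherwise. There are three cases.

- If $t_j\ge t_k$, then $b_j=\min\{w_jt_k,p_j\}\ge\beta_{jk}$ by (3).
- If $t_j<t_k$ and $j\in S_k$, then $C_j(F)/w_j\le t_j$. By (3) and (4), $b_j\ge z_jC_j(F)/w_j\ge\beta_{jk}$.
- If $j$ has already opened a facility $c$, then $\rho_j+D_j\ge C_j(c)\ge z_jC_j(c)/w_j\ge\beta_{jk}$ by (4).

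Let $i\in S_k$. Average (1) over the distribution of $i$, using (2) and $\mathbb E\,C_j(c)\le D_j+w_j\delta_i$. With the three cases above, this gives
$$\sum_j(\beta_{jk}-D_j-\rho_j)\le\sum_{j\in S_k}(b_j-D_j)\le g+D_i+\delta_i\sum_{j\in S_k}w_j. \tag{5}$$

Define non-negative weights $\omega_{ik}=w_i-z_i$ for $i\ne k$, and $\omega_{kk}=w_k-z_k+Z$. Their sum over $S_k$ is $Z+\sum_{i\in S_k}(w_i-z_i)$. This is at least $\sum_{j\in S_k}w_j$, and it is at least $w_i+Z_i$ for every $i\in S_k$. Average (5) over $i\in S_k$ with these weights, and then add the non-negative terms for $i\notin S_k$. We obtain
$$\sum_j(\beta_{jk}-D_j-\rho_j)\le g+\sum_i\omega_{ik}\Bigl(\delta_i+\frac{D_i}{w_i+Z_i}\Bigr). \tag{6}$$

Now multiply (6) by $z_k/Z$ and sum over $k$. On the right, $\sum_k\omega_{ik}z_k/Z=w_i$. On the left, each unordered pair $\{j,k\}$ contributes the term $-z_jz_k(e_j+e_k)/Z$ at most once. Hence
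$$\sum_k\frac{z_k}{Z}\sum_j\beta_{jk}\ \ge\ \sum_j\alpha_j-\sum_je_j\frac{z_jZ_j}{z_j+Z_j}\ \ge\ \sum_j\alpha_j-\sum_jD_j\frac{Z_j}{w_j+Z_j},$$
where the last step uses $z_j\le w_j$. Altogether,
$$\sum_j\gamma_j\le g+\sum_j\Bigl(D_j+w_j\delta_j+D_j\frac{w_j}{w_j+Z_j}+D_j\frac{Z_j}{w_j+Z_j}\Bigr),$$
which is the claim. ∎

## 4 A 4-approximation algorithm for general graphs

For every vertex $x$ and every $a\in O_x$, Algorithm HOP (Figure 2) builds a feasible tree $T(x,a)$ for $G(V_x)$. If $a\ne x$, the tree contains the edge $(x,a)$. We denote its cost by $A(x,a)$, and write $A(x)=A(x,x)$.

The clients at $x$ are its free child blocks. For such a block $B$, let $Y_B=Y(B)$ and $O_B=\bigcup_{y\in Y(B)}O_y$. For $y\in Y(B)$ and $c\in O_y$, let
$$f_B(c)=\sum_{u\in B\setminus\{y\}}d(u,c)+\bigl(A(y,c)-A(y)\bigr)^+ .$$

```
HOP
  input
  A graph G and a metric d, with p(B) finite for every block B.
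  returns
  A feasible spanning tree.
  begin
  for every vertex x, descendants first, and every a ∈ O_x
      J := the free child blocks of x, with penalties p(B).
      if a ≠ x
        then
            B_0 := the child block of x with a ∈ O_{B_0}.
            Make B_0 a host that opens a, and delete it from J.
            Change the penalty of each B ∈ J to min{p(B), C_B(a)}.
      end if
      Apply HOST to J (if J ≠ ∅).
      T(x,a) := the vertex x and the trees T(y,y),
                for all y in Y(B) and all child blocks B of x.
      for every child block B of x
          if B is a host that opens c ∈ O_y, y ∈ Y(B)
            then replace T(y,y) by T(y,c), and add (u,c) for all u ∈ B \ {y}.
          elseif B pays C_B(c) for a facility c opened by a host
            then add (y,c) for all y ∈ Y(B).
          else add an optimal tree for G(B).
          end if
  return a cheapest spanning tree that contains T(r,r) for every root r.
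  end HOP
```
Figure 2: Algorithm HOP

**Lemma 4.1** *$T(x,a)$ is a feasible spanning tree for $G(V_x)$, and it contains $(x,a)$ if $a\ne x$.*

**Proof:** We use induction. A host, or a block that receives its optimal tree, joins $x$ and its own subtrees without creating a cycle. Every open facility is adjacent to $x$. Each subtree of a remaining block is attached by one edge to an open facility. So the result is a tree, and it contains $(x,a)$ if $a\neq x$. A block that does not receive its optimal tree is free, and all its vertices are equal or adjacent to one facility. Thus its requirements hold. ∎

For a child block that is not free, put $\gamma_B=p(B)$. Then $\gamma_B\le p(B)$ for every child block that has a share. By Lemma 3.1,
$$A(x)\le\sum_{B}\Bigl(\gamma_B+\sum_{y\in Y(B)}A(y)\Bigr), \tag{7}$$
where $B$ ranges over the child blocks of $x$. If $a\in O_y$ and $y\in Y(B_0)$, the same bound holds for $A(x,a)$, using the shares of that run, with the term of $B_0$ replaced by
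$$d(x,a)+A(y,a)+\sum_{y'\in Y(B_0)\setminus\{y\}}\bigl(d(y',a)+A(y')\bigr). \tag{8}$$

We compare the output with an intermediate structure. A *cluster* is a non-empty set $K$ of free blocks for which the union of the graphs $G(B)$, $B\in K$, is connected, together with a *center* $v\in V$. Exactly one vertex of these blocks is outside $Y(K)$, and we call it $top(K)$. The *value* of $K$ is
$$d(top(K),v)+3\sum_{y\in Y(K)}d(y,v)-2\min_{y\in Y(K)}d(y,v). \tag{9}$$
A *plan* is a partition of the blocks into clusters and *single* blocks. The value of a single block $B$ is $p(B)$. The value of a plan is the sum of the values of its members.

**Lemma 4.2** *The sum of $A(r)$ over the roots $r$ is at most the value of any plan.*

**Proof:** Fix a plan. If $B(x)$ belongs to a cluster $K$ with center $v$, let $K_x=Y(K)\cap V_x\setminus\{x\}$. Otherwise, and also for a root $x$, let $K_x=\emptyset$. When $K_x\neq\emptyset$, let $c_x\in K_x$ be nearest to $v$, with ties broken by a fixed order of $V$, and let $m_x=d(c_x,v)$. Note that $c_x\in O_x$.

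Let $W(x)$ be the total value of the members of the plan whose top is in $V_x$, plus $3\sum_{y\in K_x}d(y,v)$. We prove by induction that
$$\begin{aligned}A(x)&\le W(x)&&\text{if }K_x=\emptyset,\\ \max\{A(x),A(x,c_x)\}&\le W(x)+d(x,v)-2m_x&&\text{if }K_x\ne\emptyset.\end{aligned} \tag{10}$$
Applied to the roots, this proves the lemma.

A *group* is a non-empty set consisting of all the child blocks of $x$ in one cluster. For a group $S$ whose cluster has center $v$, write $d_u=d(u,v)$. Let $m$ be the least $d_u$ over $u\in\bigcup_{y\in Y(S)}(\{y\}\cup K_y)$, and put
$$\Phi(S)=d_x-2m+\sum_{y\in Y(S)}\bigl(3d_y+W(y)\bigr).$$
The cluster of a group either has top $x$ or contains $B(x)$. A group of the latter kind exists exactly when $K_x\ne\emptyset$. We then call it $S_0$, and it has $m=m_x$. Consequently, in both cases the right side of (10) equals
$$\sum_{\text{groups }S}\Phi(S)+\sum_{\text{single child blocks }B}\Bigl(p(B)+\sum_{y\in Y(B)}W(y)\Bigr). \tag{11}$$
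By induction, the term of a single block in (7) is at most its term in (11). It remains to bound the groups.

*Step 1. In every run of HOST at $x$ whose clients include the group $S$,*
$$\sum_{B\in S}\gamma_B+\sum_{y\in Y(S)}A(y)\le\Phi(S). \tag{12}$$

Call $y\in Y(S)$ *deep* if $K_y\ne\emptyset$ and $2m_y<d_y$. For a deep $y$ put $\hat y=c_y$ and $h_y=d_y-2m_y$. For any other $y$ put $\hat y=y$ and $h_y=0$. By induction, both $A(y)$ and $A(y,\hat y)$ are at most $W(y)+h_y$. Hence
$$\epsilon_y:=W(y)+h_y-A(y)\ \ge\ \bigl(A(y,\hat y)-A(y)\bigr)^+ .$$

Fix $B\in S$, and let $w=|Y(B)|$. With sums over $y\in Y(B)$, define
$$D=\sum_y d_y,\qquad D^0=\sum_{y\text{ not deep}}d_y,\qquad M=\sum_{y\text{ deep}}m_y .$$
Choose $y\in Y(B)$ uniformly, and let $c=\hat y$. In the notation of Lemma 3.2, $w\delta_B=D^0+M$. The triangle inequality through $v$ gives
$$\mathbb E\,f_B(c)\le d_x+D-\frac Dw+w\delta_B+\sum_{y\in Y(B)}\epsilon_y. \tag{13}$$

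We bound $\mathbb E\,C_B(c)$ in two ways. First use the triangle inequality through $v$, noting that $d(y,\hat y)=0$ when $y$ is not deep:
$$\mathbb E\,C_B(c)\le D+D^0+M-\frac{2D^0}{w}.$$
Next, the average of $C_B(y)$ over $y\in Y(B)$ is at most $2C_B(V)$, by the triangle inequality through a minimizer of $C_B$. Since $C_B(\hat y)\le C_B(y)+w\,d(y,\hat y)$, and $d(y,\hat y)\le d_y+m_y$ for a deep $y$,
$$\mathbb E\,C_B(c)\le 2C_B(V)+D-D^0+M .$$
The mean of the two bounds gives
$$\mathbb E\,\rho_B(c)\le D+M-\frac{D^0}{w}. \tag{14}$$

A deep vertex contributes $d_y>2m_y\ge2m$ to $D+D^0$. Any other vertex contributes $2d_y\ge2m$. So $(D+D^0)/w\ge2m$. Adding (13) and (14), we see that (2) holds for all $B\in S$ with
$$g=d_x-2m+\sum_{y\in Y(S)\text{ deep}}m_y+\sum_{y\in Y(S)}\epsilon_y .$$
Apply Lemma 3.2, and add $A(y)=W(y)+h_y-\epsilon_y$ for every $y\in Y(S)$. The terms $\epsilon_y$ cancel. Apart from $W(y)$, a deep vertex contributes $m_y+2d_y+m_y+h_y=3d_y$, and any other vertex contributes $2d_y+d_y=3d_y$. This proves (12).

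By (7), (11) and (12), the bound on $A(x)$ in (10) holds.

*Step 2. The bound on $A(x,a)$ for $a=c_x$.*

Here $B_0\in S_0$, so (12) applies to all the other groups. Let $y\in Y(B_0)$ satisfy $a\in O_y$. Every $B\in S_0\setminus\{B_0\}$ has $\gamma_B\le C_B(a)$, because of its modified penalty. By (8), the group $S_0$ therefore contributes at most
$$d(x,a)+A(y,a)+\sum_{y'\in Y(S_0)\setminus\{y\}}\bigl(d(y',a)+A(y')\bigr).$$
We have $d(x,a)\le d_x+m$, $\ d(y',a)\le d_{y'}+m\le2d_{y'}$, and $A(y')\le W(y')+d_{y'}$. So the contribution is at most $\Phi(S_0)$ provided that
$$A(y,a)\le W(y)+3d_y-3m .$$
If $a=y$, then $d_y=m$, so $y$ is not deep and $A(y)\le W(y)$. Otherwise $a=c_y$ and $m_y=m$. Induction then gives $A(y,a)\le W(y)+d_y-2m$, which suffices because $d_y\ge m$. ∎

We next derive a plan from a feasible tree. The negative terms in (9) will pay for connecting the components of $G$.

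**Lemma 4.3** *For every feasible tree $T$, there are a plan and a set of edges $E'$ such that $G+E'$ is connected, and the value of the plan plus $d(E')$ is at most $4d(T)$.*

**Proof:** Make every internal block single. For each $v$, partition the external blocks with center $v$ into maximal clusters with center $v$. We call these the *initial clusters*. Initial clusters with the same center $v$ have no common vertex, and all their vertices are adjacent to $v$ in $T$.

If $B(u)$ is external, denote its center by $cen(u)$. Otherwise $cen(u)$ is undefined. Thus $cen(u)=v$ exactly when $u\in Y(K)$ for an initial cluster $K$ with center $v$.

For a non-root vertex $v$, let $\sigma(v)=cen(v)$ if $B(v)$ is external, and $\sigma(v)=top(B(v))$ otherwise. An initial cluster $K$ with center $v$ is *critical* if $\sigma(v)$ is defined and lies in $Y(K)$. For a vertex $u$ of an initial cluster $K$ with center $v$, set
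$$\lambda(u,v)=\begin{cases}3&\text{if }u\in Y(K)\text{ and }u\text{ is not }\sigma(v),\\ 2&\text{if }K\text{ is critical and }u\in\{top(K),\sigma(v)\},\\ 1&\text{if }K\text{ is not critical and }u=top(K).\end{cases}$$
For all other ordered pairs, $\lambda(u,v)=0$.

We convert each initial cluster $K$ into members of the plan, and put into $E'$ an edge from $v$ to a vertex of $K$. The total cost will be at most $\sum_u\lambda(u,v)d(u,v)$, where $u$ ranges over the vertices of $K$.

If $K$ is not critical, keep it. The negative term in (9) pays for a shortest edge from $v$ to $Y(K)$.

If $K$ is critical, let $B_1,\dots,B_k$ be its chain of blocks from $x_0=top(K)$ to $x_k=\sigma(v)$, where $top(B_i)=x_{i-1}$ and $x_i\in Y(B_i)$. Make these blocks single, and bound $p(B_i)$ by Observation 2.3 with the pair $x_{i-1},x_i$. In the sum of these bounds, $d(u,v)$ has coefficient 1 for $u\in\{x_0,x_k\}$, and coefficient 2 for every other vertex of the chain blocks.

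Partition the remaining blocks of $K$ into maximal clusters with center $v$. Their tops are distinct vertices of the chain blocks, and their other vertices are outside the chain blocks. Hence the coefficients stay within $\lambda$, even without the negative terms in (9). If at least one such cluster exists, its negative term pays for the edge of $E'$. If none exists, $d(x_0,v)$ has been used only once, and we put $(x_0,v)$ into $E'$.

Finally, add to $E'$ every $(u,v)\in E_T$ that lies in no block and has $\lambda(u,v)=\lambda(v,u)=0$. The two ends of each edge of $T$ are now connected in $G+E'$. Therefore $G+E'$ is connected.

We check that each $(u,v)\in E_T$ is charged at most four times. Suppose first that $u$ and $v$ lie in no common block. If the edge was added to $E'$ in the last step, it is charged once. Otherwise it is charged $\lambda(u,v)+\lambda(v,u)$ times.

- If $cen(u)=v$ and $cen(v)=u$, then $\sigma(u)=v$ and $\sigma(v)=u$. Both coefficients are 2.
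- If exactly one of these equalities holds, say $cen(u)=v$, then $\sigma(u)=v$ and no cluster with center $u$ is critical. So $\lambda(v,u)\le1$ and $\lambda(u,v)\le3$.
- If neither holds, both coefficients are at most 2.

Now suppose that $u$ and $v$ lie in a block $B$. This block is unique and internal, and the edge is charged once for $p(B)\le d(T(B))$. We may assume that $v\in Y(B)$. Then $cen(v)$ is undefined and $\sigma(v)=top(B)$.

- If $cen(u)=v$, then $B(u)\ne B$. So $u=top(B)=\sigma(v)$ and $\lambda(u,v)=2$. As above, no cluster with center $u$ is critical, and $\lambda(v,u)\le1$.
- Otherwise $u$ can belong to an initial cluster $K$ with center $v$ only as its top. Then $Y(K)\subseteq V_u\setminus\{u\}$ does not contain $top(B)$, so $K$ is not critical. Hence $\lambda(u,v)\le1$ and $\lambda(v,u)\le2$.

In every case the total is at most 4. ∎

**Theorem 4.4** *For requirements $u_{vw}\in\{1,2,\infty\}$, Algorithm HOP is a strongly polynomial 4-approximation for the RHMST.*

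**Proof:** The output is feasible by Lemma 4.1. The trees $T(r,r)$ span the components of $G$, so a subset of the edges $E'$ of Lemma 4.3 extends them to a spanning tree. The ratio follows from Lemma 4.2 and from Lemma 4.3 applied to an optimal tree. The algorithm uses Theorem 2.1 once per block, and calls HOST at most $n^2$ times. ∎

## 5 A lower bound when G is a tree

The requirement graph in this section is formed by two trees. A solution is cheap when it interleaves them, so that its edges serve both. We make such an interleaving hard to find, and show that without it the cost is almost three times larger.

We use two known results. By Petrank [8], for some $\eta>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic. By Raz [9], if a two-prover one-round game has value at most $1-\eta'$, then its $t$-fold parallel repetition has value at most $\theta^t$, where $\theta<1$ depends only on $\eta'>0$ and on the number of possible answers.

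Let $\mathcal Q$ be a family, possibly with repetitions, of $q$-element subsets of a set $\mathcal S$. The *load* $\ell(I)$ of $I\subseteq\mathcal S$ is the average of $|Q\cap I|$ over $Q\in\mathcal Q$. The load is additive, $\ell(\mathcal S)=q$, and each element has load at most 1. The next lemma follows the approach of [2, 7].

**Lemma 5.1** *For every $\kappa\ge1$ there are $q$ and $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some map $\chi:\mathcal S\to\{1,\dots,q\}$ is a bijection on every $Q\in\mathcal Q$.*
- *No: every $I\subseteq\mathcal S$ with $\ell(I)\le\kappa$ is disjoint from at least a $\delta$ fraction of $\mathcal Q$.*

**Proof:** Given a graph, orient its edges arbitrarily and consider the following game. One prover receives a random edge $(u,u')$, and the other receives a random endpoint $y$ of it. Each answers with a permutation of $\{1,2,3\}$. An answer $\pi$ to $(u,u')$ colors $u$ by $\pi(1)$ and $u'$ by $\pi(2)$. An answer $\pi$ to $y$ colors it by $\pi(1)$. The provers win if they agree on the color of $y$.

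On Petrank's negative instances the value is at most $1-\eta/2$. Choose a constant $t$ for which the repeated game has value at most $1/(64\kappa^2)$ on these instances.

Let $q=6^t$, and let $\mathcal S$ consist of all pairs (question, answer) of both provers in the repeated game. For each possible pair of questions $(X,X')$, where $X'$ is the tuple of endpoints, and each $\Gamma\subseteq\{1,2,3\}^t$, form a set $Q$. It contains the answers to $X$ that color $X'$ by a member of $\Gamma$, and the answers to $X'$ that color it by a non-member. Each color tuple arises from $2^t$ answers to either question, so $|Q|=q$.

A proper 3-coloring gives answers $\pi_X$ to all the questions that always win. Identify $\{1,\dots,q\}$ with the $t$-tuples $\psi$ of permutations, and let $\chi(X,\psi\circ\pi_X)=\psi$. The answers $\psi\circ\pi_X$ and $\psi\circ\pi_{X'}$ agree on $X'$, so exactly one of them is in $Q$. This is the Yes case.

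For a negative instance, let $\ell(I)\le\kappa$, and let $I_X$ be the set of answers to $X$ that occur in $I$. The average of $|I_X|+|I_{X'}|$ is $2\ell(I)$. So this sum is at most $4\kappa$ for at least half of the pairs $(X,X')$. If such a pair has agreeing answers in $I_X$ and $I_{X'}$, then provers who answer at random from these sets win on it with probability at least $1/(16\kappa^2)$.

Therefore at least a quarter of all pairs have $|I_X|+|I_{X'}|\le4\kappa$ and no agreeing answers. For each of them, a random $\Gamma$ gives $Q\cap I=\emptyset$ with probability at least $2^{-4\kappa}$. Take $\delta=2^{-4\kappa-2}$. ∎

We now describe the reduction. Fix an integer $\Delta\ge3$. Apply Lemma 5.1 with $\kappa=8\Delta+2$, and let $h=\lceil4\Delta/\delta\rceil$.

The graph $G$ consists of two rooted trees $L$ and $R$ and an edge between their roots. All its edges are in $E_2$. The roots form *stage* 0, and their *type* is the empty sequence. For $0\le i<h$:

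- A stage-$i$ vertex $a\in L$ has children $(a,j)$, $j=1,\dots,q$. Each $(a,j)$ has children $(a,j,Q)$, $Q\in\mathcal Q$.
- A stage-$i$ vertex $b\in R$ has children $(b,s)$, $s\in\mathcal S$. Each $(b,s)$ has children $(b,s,Q)$, where $s\in Q\in\mathcal Q$.

The vertices $(a,j,Q)$ and $(b,s,Q)$ form stage $i+1$. Their types are obtained by appending $Q$ to the types of $a$ and $b$, respectively. Each tree has $N_i=(q|\mathcal Q|)^i$ vertices of stage $i$. Put $N=N_h$.

For each type $\tau\in\mathcal Q^h$ take a complete $\Delta$-ary tree $P_\tau$ of height $\Delta$. Identify the roots of these trees to obtain a tree $P$. An edge between depths $i-1$ and $i$ has length $\Delta^{-i}$. Every vertex of $G$ is *located* at a node of $P$, and $d$ is the distance between locations. The *level* of a vertex is the depth of its location.

All the vertices defined so far are located at the root of $P$. We complete $L$ and $R$ as follows, where $p''$ denotes the grandparent of $p$ in $P$.

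- For each stage-$h$ vertex $a\in L$ of type $\tau$ and each $p\in P_\tau$ of odd depth, add a vertex $a_p$ located at $p$. Its parent in $L$ is $a$ if $p$ has depth 1, and $a_{p''}$ otherwise.
- For each stage-$h$ vertex $b\in R$ of type $\tau$ and each $p\in P_\tau$ of positive even depth, add a vertex $b_p$ located at $p$. Its parent in $R$ is $b$ if $p$ has depth 2, and $b_{p''}$ otherwise.

There are $N\Delta^i$ vertices of level $i$, for $1\le i\le\Delta$. For fixed $\Delta$ the construction takes polynomial time. We denote the parent of $x$ in $L$ or $R$ by $x^-$.

**Lemma 5.2** *In the Yes case there is a feasible tree of cost $N\Delta$.*

**Proof:** Join the two roots, and call them *matched*. For a matched pair $a,b$ of stage $i<h$, attach every $(a,j)$ to $b$, and every $(b,s)$ to $(a,\chi(s))$. Then, whenever $s\in Q$, attach $(a,\chi(s),Q)$ to $(b,s)$, and attach $(b,s,Q)$ to $(a,\chi(s),Q)$. Call $(a,\chi(s),Q)$ and $(b,s,Q)$ matched. Since $\chi$ is a bijection on each $Q$, every stage is partitioned into matched pairs of equal type.

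For a matched pair $a,b$ of stage $h$, connect $b$ and the vertices $a_p,b_p$ by a copy of $P_\tau$ rooted at $b$.

Each new vertex was attached by one edge to a neighbor of its parent in $G$. So the result is a feasible tree. Only the $N$ copies have positive cost, and each costs $\Delta$. ∎

From now on consider the No case, and let $T$ be any feasible tree. Say that $a\in L$ and $b\in R$ *touch* if an edge of $T$ joins the subtree of $a$ in $L$ to the subtree of $b$ in $R$.

**Lemma 5.3** *Consider the vertices of $L$ and $R$ at a given depth in these trees. Each touching pair among them can be assigned to one of its two members, so that no vertex receives more than one pair.*

**Proof:** This is clear for the roots. For a non-root $x$, let $z(x)$ be the vertex that follows $x$ on the $x-x^-$ path in $T$. It suffices to show that if $a$ and $b$ touch, then $z(a)$ is in the subtree of $b$ or $z(b)$ is in the subtree of $a$.

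Among the edges $(x,y)\in E_T$ with $x$ in the subtree of $a$ and $y$ in the subtree of $b$, choose one whose ends are closest in $G$. Deleting it splits $T$ into two parts. Some edge of the $x-y$ path in $G$ has its ends in different parts. The path in $T$ between these ends contains $(x,y)$ and has at most two edges. Since $(x,y)$ is not an edge of $G$, this path is $x,y,x^-$ or $y,x,y^-$.

In the first case $(x^-,y)\in E_T$, so minimality gives $x=a$, and $z(a)=y$. The second case is symmetric. ∎

Call a stage-$i$ vertex of $L$ *alive* if it touches a stage-$i$ vertex of $R$ of the same type.

**Lemma 5.4** *At most $N/\Delta$ stage-$h$ vertices of $L$ are alive.*

**Proof:** Let $\phi_i$ be the fraction of the stage-$i$ vertices of $L$ that are alive. If $(a,j,Q)$ is alive, then so is $a$. Hence $\phi_{i+1}\le\phi_i$. By the choice of $h$, it suffices to show that $\phi_i>1/\Delta$ implies $\phi_{i+1}\le\phi_i-\delta/(4\Delta)$.

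By Lemma 5.3 there are at most $2N_i$ touching pairs in stage $i$. So at least $N_i/(2\Delta)$ alive vertices touch at most $4\Delta$ vertices of this stage. Let $a$ be one of them. Let $I_j$ be the set of elements $s$ such that $(a,j)$ touches $(b,s)$ for some stage-$i$ vertex $b$. Every such $b$ touches $a$.

Assign these touching pairs as in Lemma 5.3. At most $q$ of them go to the vertices $(a,j)$, and each element $s$ occurs in at most $4\Delta$ of the others. Therefore
$$\sum_{j=1}^q\ell(I_j)\le q+4\Delta\,\ell(\mathcal S)=q\kappa/2 .$$
So $\ell(I_j)\le\kappa$ for at least half of the indices $j$. For each such $j$, at least a $\delta$ fraction of the sets $Q$ are disjoint from $I_j$, and for these sets $(a,j,Q)$ is not alive. Thus $\phi_{i+1}\le\phi_i-\frac1{2\Delta}\cdot\frac\delta2$. ∎

**Lemma 5.5** *In the No case, $d(T)\ge 3N\Delta\,\dfrac{(1-2/\Delta)^2}{1+12/\Delta}$.*

**Proof:** Let $x$ have level $i\ge3$ and location $p$, and let $p'$ be the parent of $p$ in $P$. Then $x^-$ is located at the parent of $p'$. Call $x$ *good* if the vertex $z(x)$, defined in the proof of Lemma 5.3, is not located at $p'$.

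We first show that at most $2N\Delta^{i-1}$ vertices of level $i$ are not good.

- If $x=a_p$ is not good, then $z(x)=b_{p'}$ for some $b$ of the same type as $a$. So $a$ is alive. By Lemma 5.4 there are at most $N\Delta^{i-1}$ such vertices $x$.
- If $x=b_p$ is not good, then $z(x)=a_{p'}$ for an alive $a$, and $(x^-,z(x))\in E_T$. There are $N\Delta^{i-2}$ candidates for $x^-$, and at most $(N/\Delta)\Delta^{i-1}$ candidates for $z(x)$. Since $T$ is acyclic, it has at most $2N\Delta^{i-2}$ edges among them. Each edge arises from at most $\Delta$ vertices $x$.

Every good vertex $x$ of level $i$ now charges a total of $3\Delta^{-i}$ to edges of $T$. Write $z=z(x)$.

(a) If $z$ is located outside the subtree of $p'$, then $d(x,z)\ge\Delta^{1-i}$. Charge the whole amount to $(x,z)$.

In the remaining cases $z$ is located strictly below $p'$. So $(z,x^-)\in E_T$ and $d(z,x^-)\ge\Delta^{1-i}$.

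(b) If $z$ is located in the subtree of $p$, or if $z(z)=x$, charge the whole amount to $(z,x^-)$.

(c) Otherwise $z$ is located in the subtree of a sibling of $p$, so $d(x,z)\ge2\Delta^{-i}$. Charge $2\Delta^{-i}$ to $(x,z)$ and $\Delta^{-i}$ to $(z,x^-)$.

Consider an edge $e$ of $T$. It receives at most two charges from (a), one from each end. If $e$ is charged as an edge $(z,x^-)$, then $x^-$ is its end of smaller level, so $e$ determines $x^-$, $z$, $i$ and $p'$. Each of the two conditions in (b) then determines $x$. Thus $e$ receives at most four charges from (a) and (b), each at most $3d(e)/\Delta$.

The charges to $e$ from (c) total at most $d(e)$. Indeed, if the location of one end is an ancestor of the location of the other, then $e$ is charged only as an edge $(z,x^-)$. This happens for at most $\Delta$ vertices $x$, each charging $\Delta^{-i}$. Otherwise $e$ is charged only as an edge $(x,z)$. Only one end can make this charge, since (b) covers the case $z(z)=x$.

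Summing over the levels $3,\dots,\Delta$ gives
$$(1+12/\Delta)\,d(T)\ge3N(\Delta-2)(1-2/\Delta).\qquad∎$$

**Theorem 5.6** *For every fixed $\epsilon>0$, it is NP-hard to approximate the RHMST within a factor of $3-\epsilon$. This holds even if $u_{vw}\in\{2,\infty\}$, $G$ is a tree, and $d$ is given by distances in a weighted tree.*

**Proof:** By Lemmas 5.1, 5.2 and 5.5, it is NP-hard to approximate these instances within any factor below $3(1-2/\Delta)^2/(1+12/\Delta)$. This tends to 3 as $\Delta$ grows. ∎

**Remark 5.7** *The zero distances in the construction are not essential. Adding $1/n$ to the distance between any two distinct vertices keeps $d$ a tree metric. It adds less than 1 to the cost of every spanning tree, so the ratio still tends to 3.*
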